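# Adjusting Queries Nonlinearly Under Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agency answers queries on a dataset $S$ through the Gaussian mechanism, and an analyst wants a small confidence region for $f(S)\in\mathbb R^k$. Shoham and Rinott showed that the analyst gains by posing a linear transformation of $f(S)$. We ask how much more can be gained by an arbitrary transformation, into any number of dimensions. We measure performance by an average of the volume over confidence levels, and write $\Lambda$ for the permitted ratio of sensitivity to noise. When one individual can move $f(S)$ within a box, the linear query is never optimal. As $k\to\infty$, the best transformation multiplies the volume by exactly $e^{-\kappa\Lambda^2/4}$, where $\kappa=\frac5{12}+\frac2{\pi^2}\arccos^2(\frac12+\frac\pi8)$. When the box is replaced by an ellipsoid, the linear query is exactly optimal if $\Lambda^2\le 2k-2$ and is not optimal if $\Lambda^2>2k$. We determine the limiting optimal radius on both sides of this transition.

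## 1 Introduction

Let $S$ be a dataset held by an agency, with one row per individual, and let $x=f(S)\in\mathbb R^k$, $k\ge2$, be the vector that an analyst wishes to learn. Write $S\sim S'$ if two datasets differ in one row. Both parties know a symmetric convex body $K$ that contains $f(S)-f(S')$ whenever $S\sim S'$.

An *adjustment* is a Borel map $F:\mathbb R^k\to\mathbb R^m$, where $m$ is any positive integer. The analyst poses the query $F(f(S))$ and receives
$$Y=F(x)+U,\qquad U\sim N(0,I).$$
Since $F$ can be rescaled, unit noise variance is no restriction. The agency accepts the adjustments in
$$\mathcal F(K,\Lambda)=\{F:\ \|F(x)-F(x')\|\le\Lambda\ \text{ whenever } x-x'\in K\}.$$
By [2], the response satisfies Differential Privacy, DP$(\varepsilon,\delta)$, when
$$\Phi(\Lambda/2-\varepsilon/\Lambda)-e^{\varepsilon}\Phi(-\Lambda/2-\varepsilon/\Lambda)\le\delta. \tag{1}$$
Thus $\Lambda$ represents the privacy level.

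Shoham and Rinott [16] treat two shapes of $K$. For fixed data $K$ is a box, and they find the diagonal $F$ that gives the smallest confidence region. For normal data $K$ is an ellipsoid, and they show that whitening the query improves on two natural alternatives. Our aim is to find out whether an analyst who may submit any $F$ should still submit these linear maps, and what is lost by doing so. The answers for the two shapes are quite different.

**Some related work**: The Matrix Mechanism [11] optimizes over linear strategies. Nikolov and Tang [13] show that suitably correlated Gaussian noise is nearly optimal among unbiased mechanisms. Dong, Su and Zhang [5] and Wei, Bienstock and Polychroniadou [19] keep the query fixed and obtain high-dimensional optimality properties of the Gaussian among additive noises. In [6, 9, 10], slack in the sensitivity is used to append a count to a sum at little or no cost. Our construction for boxes also uses slack, but what it appends are periodic functions of the answer itself. The resulting maps are screw lines in the sense of [17]. Our construction for ellipsoids adapts hybrid digital-analog coding [15], where the constraint is on the power of a signal rather than on its increments.

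The present results go beyond these papers in three ways. First, the lower bounds cover all nonlinear adjustments and all ways of analyzing the response, so the resulting error need be neither additive nor unbiased. Second, for ellipsoids they are exact in every dimension $k\ge2$. Third, where nonlinearity helps, we find the asymptotic gain with its constant.

We consider a single query that depends on $S$ through $f(S)$, and we let $x$ range over all of $\mathbb R^k$. The lower bounds do not address adaptive queries, other functions of $S$, or prior bounds on $x$.

## 2 Fixed datasets

A confidence region of level $1-\alpha$ is a jointly measurable family of sets $C(y)\subset\mathbb R^k$ with $P_x(x\in C(Y))\ge1-\alpha$ for all $x$. Taking the infimum over such regions, define
$$V_F(\alpha)=\inf_C\,\sup_x E_x\,\mathrm{Vol}\,C(Y),\qquad r_F(\alpha)=\big(V_F(\alpha)/v_k\big)^{1/k},$$
where $v_k$ is the volume of the unit ball. We summarize all levels by the average squared radius and the corresponding volume,
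$$R(F)=\int_0^1 r_F(\alpha)^2\,d\alpha,\qquad \overline V(F)=v_k\,R(F)^{k/2}.$$
We also write $\mathrm{MSE}(F)=\inf_{\hat x}\sup_xE_x\|\hat x(Y)-x\|^2$.

Let $\Psi_k$ be the $\chi^2_k$ distribution function and let $t_\alpha=\Psi_k^{-1}(1-\alpha)$. For $F(x)=\sqrt b\,x$ the usual confidence ball attains $V_F(\alpha)$ (see the Appendix), so $r_F(\alpha)^2=t_\alpha/b$ and $R(F)=k/b$. By a change of variables, $\overline V$ ranks invertible linear adjustments exactly as the volume at any one level does. It therefore extends the criterion of [16].

### 2.1 Confidence regions: boxes

In Section 2 of [16], one individual can change the $i$th coordinate of $f$ by at most $|\psi_i|$. Measuring that coordinate in units of $|\psi_i|$, we have $K=[-1,1]^k$, and the optimal query of [16] becomes
$$L(x)=\Lambda x/\sqrt k.$$
This query uses its full sensitivity only at the vertices of $K$. A function with period one in each coordinate does not change when $x$ moves by a vertex, so we may hope to append it for free. The simplest candidate is the helix
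$$F_{\rm hel}(x)=\frac{\Lambda}{\sqrt k}\Big(x_i,\ \frac{\cos2\pi x_i}{\sqrt6},\ \frac{\sin 2\pi x_i}{\sqrt6}\Big)_{i=1,\dots,k}\in\mathbb R^{3k}.$$
Set
$$y_0=\frac1\pi\arccos\Big(\frac12+\frac\pi8\Big)\approx0.1488,\qquad \kappa=\frac5{12}+2y_0^2\approx0.461 .$$

**Theorem 2.1.** *Let $K=[-1,1]^k$ and fix $\Lambda>0$. Infima are over $F\in\mathcal F(K,\Lambda)$.*

**(1)** *For every $k$, we have $F_{\rm hel}\in\mathcal F(K,\Lambda)$, and $V_{F_{\rm hel}}(\alpha)<V_L(\alpha)$ for every $\alpha\in(0,1)$.*

**(2)** *For every $\alpha\in(0,1)$,*
$$\limsup_{k\to\infty}\frac{V_{F_{\rm hel}}(\alpha)}{V_L(\alpha)}\le e^{-\Lambda^2/12},\qquad \limsup_{k\to\infty}\ \inf_F\frac{V_F(\alpha)}{V_L(\alpha)}\le e^{-\kappa\Lambda^2/4}.$$

**(3)** $\displaystyle\lim_{k\to\infty}\ \inf_F\ \overline V(F)/\overline V(L)=e^{-\kappa\Lambda^2/4}$.

The adjustments that approach this limit are explicit. They append to $L$ sines and cosines of the angles $2\pi jx_i$, $j\geq 1$, and $\pi(x_i\pm x_{i+1})$.

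The proof rests on two lemmas, which are proved in the Appendix and hold for any $K$. The first reduces a lower bound over all adjustments to an inequality between two Fourier transforms. With $h$ denoting differential entropy, put $\mathcal N(X|Y)=\frac{k}{2\pi e}e^{2h(X|Y)/k}$.

**Lemma 2.2.** *Let $a>0$, and let $\rho$ be a measure on $K$ of finite total mass $c$ such that*
$$\int(1-\cos\omega^Tw)\,\rho(dw)\ \ge\ 1-e^{-a\|\omega\|^2/2}\qquad\text{for all }\omega\in\mathbb R^k. \tag{2}$$
*Set $B(\Lambda)=\frac{ka}{2}\exp\big(1-\frac{c\Lambda^2}{2k}\big)$. Then the following hold for every $F\in\mathcal F(K,\Lambda)$.*

**(1)** *If $X\sim N(0,\tau^2I)$ and $Y=F(X)+U$, then $\liminf_{\tau\to\infty}\mathcal N(X|Y)\ge B(\Lambda)$.*

**(2)** *$R(F)\ge B(\Lambda)$ and $\mathrm{MSE}(F)\ge B(\Lambda)$.*

**(3)** *$r_F(\alpha)^2\ge(1-\alpha)^{2/(k\eta)}\,B\big(\Lambda/\sqrt{1-\eta}\big)$ for all $\alpha,\eta\in(0,1)$.*

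The second lemma measures the benefit of appending a rapidly oscillating query to a linear one. Throughout, $N$ is a standard normal variable.

**Lemma 2.3.** *Let $F(x)=(\sqrt b\,x,\,G(x))$, where $\|G(x)\|=A$ for all $x$.*

**(1)** *$r_F(\alpha)^2\le t_\alpha/b$.*

**(2)** *Suppose that $P\big(G(x)^TG(z+U/\sqrt b)>\eta\big)\le\eta$ for all $x,z$, where $U\sim N(0,I_k)$. If $E\,\Psi_k(t+2AN)\ge1-\alpha$, then*
$$b^{k/2}r_F(\alpha)^k\le E\,(t-2A^2+2\eta+2AN)_+^{k/2}+\eta\,E\,(t+2AN)_+^{k/2}.$$

*Proof* of Theorem 2.1. We prove Part (1) here. A shift of $x$ by $w$ moves $F_{\rm hel}$ by the squared distance
$$\frac{\Lambda^2}{k}\sum_i\Big(w_i^2+\frac23\sin^2\pi w_i\Big).$$
On $[0,1]$ we have $\sin\pi t\le4t(1-t)$. The maximum of $t^2(1-t)/(1+t)$ is attained at $t=(\sqrt5-1)/2$ and is less than $3/32$. Hence $\frac23\sin^2\pi t\le1-t^2$, and $F_{\rm hel}\in\mathcal F(K,\Lambda)$.

Write $F_{\rm hel}=(\sqrt b\,x,G(x))$ with $b=\Lambda^2/k$, and write the response as $(Y_1,Y_2)$. Put $\hat x=Y_1/\sqrt b$ and $e=x-\hat x$. Rotating the $i$th pair of coordinates of $Y_2$ by the angle $-2\pi\hat x_i$ gives $W=G(e)+U'$, where $U'$ is standard normal and independent of $e$. The law of $(e,W)$ does not depend on $x$. Consequently, neither do the coverage and the expected volume of a region of the form $\hat x+D(W)$.

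The usual region takes $D(W)$ to be a fixed ball. Choose $e_1$ in its interior and $e_2$ outside its closure with $G(e_1)\ne G(e_2)$. The density of $e$ given $W$ is proportional to $\exp(-b\|e\|^2/2+W^TG(e))$. For $W$ in a suitable nonempty open set, this density is more than twice as large near $e_2$ as near $e_1$. For such $W$, remove a small ball around $e_1$ and add a ball of half its volume around $e_2$. The coverage does not decrease and the expected volume strictly decreases. This proves Part (1).

Parts (2) and (3) follow by constructing a trigonometric $G$ for Lemma 2.3 and a matching measure $\rho$ for Lemma 2.2. Both constructions are in the Appendix. ∎

### 2.2 Confidence regions: ellipsoids

Now let $K$ be an ellipsoid, as happens for a sum of rows clipped in a Euclidean norm. A linear change of variables multiplies all volumes by the same constant. We may therefore take $K$ to be the unit ball, with the linear query $L(x)=\Lambda x$.

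**Theorem 2.4.** *Let $K$ be the unit ball of $\mathbb R^k$.*

**(1)** *If $\Lambda^2\le2k-2$, then every $F\in\mathcal F(K,\Lambda)$ satisfies*
$$\overline V(F)\ge\overline V(L)\quad\text{and}\quad \mathrm{MSE}(F)\ge\mathrm{MSE}(L)=k/\Lambda^2 .$$

**(2)** *If $\Lambda^2>2k$, then some $F\in\mathcal F(K,\Lambda)$ satisfies $\overline V(F)<\overline V(L)$.*

**(3)** *Fix $\beta>0$ and $\alpha\in(0,1)$, and let $\Lambda^2=\beta k$. As $k\to\infty$, the infima over $\mathcal F(K,\Lambda)$ of $r_F(\alpha)^2$, of $R(F)$ and of $\mathrm{MSE}(F)$ all converge to*
$$\begin{cases}1/\beta,&\beta\le2,\\[2pt] \frac12e^{1-\beta/2},&\beta\ge2.\end{cases}$$

Beyond the transition, the analyst should spend $2k$ of the budget $\Lambda^2$ on the linear query. The rest goes to an indicator vector that identifies the cell containing $x$ in a suitable partition. The error then decreases exponentially in $\beta$.

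*Proof.* We first establish the lower bounds. Let $0<b\le2k-2$, $a=2/b$ and $c=2k/b$, and let $\rho$ be the uniform measure of mass $c$ on the unit sphere. By [18], the characteristic function of the uniform distribution on the sphere is $\Omega(\|\omega\|)$, where
$$\Omega(t)=\Gamma(k/2)(2/t)^{k/2-1}J_{k/2-1}(t)=\prod_{n\ge1}\Big(1-\frac{t^2}{j_n^2}\Big),\qquad \Omega''+\frac{k-1}{t}\Omega'+\Omega=0 .$$
Here $j_1<j_2<\cdots$ are the positive zeros of the Bessel function, and $\sum j_n^{-2}=1/(2k)$. Condition (2) reads
$$c\,(1-\Omega(t))\ge1-e^{-ct^2/(2k)}.$$
For $t\le j_1$ the product gives $\Omega(t)\le e^{-t^2/(2k)}$. The condition then follows from Bernoulli's inequality,
$$c(1-y)\ge1-y^c\qquad(c\ge1,\ 0\le y\le1). \tag{3}$$

For $t\ge j_1$ it suffices to show that $\Omega(t)\le1/k$, because $c(1-1/k)\ge1$. We combine two classical observations. Positive definiteness, applied to the $k+1$ vertices of a regular simplex of side $t$, gives $\Omega(t)\ge-1/k$. The differential equation shows that $\Omega^2+\Omega'^2$ is nonincreasing. Now $\Omega\le0$ on $[j_1,j_2]$. If $t_1$ minimizes $\Omega$ on this interval, then $|\Omega(t)|\le|\Omega(t_1)|\le1/k$ for all $t\ge t_1$, as required.

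Thus Lemma 2.2 applies with $B(\Lambda)=(k/b)\,e^{1-\Lambda^2/b}$. The choice $b=\Lambda^2$ proves Part (1). The choices $b=\min(\Lambda^2,2k-2)$ and $\eta=k^{-1/2}$ give the three lower bounds in Part (3), and $L$ attains them when $\beta\le2$. The constructions for Part (2) and for $\beta>2$ are in the Appendix. ∎

Part (1) cannot hold at every level separately. The proof of Part (2) shows that $L$ can be improved at level $1-\alpha$ whenever $\Lambda^2>2t_\alpha$, and for any $\Lambda$ this happens at sufficiently low confidence levels. At one prescribed level, our lower bounds determine the radius asymptotically. They do not determine the volume up to a constant factor, for either shape of $K$.

## 3 Random normal datasets

As in Section 3 of [16], let $f(S)\sim N(\mu^*,\Sigma_n)$ be the mean of $n$ iid normal rows with known covariance, and let the target be $\mu^*$. The whitened query is $g(S)=\Sigma_n^{-1/2}f(S)$. Replacing one row by an independent copy gives $g(S)-g(S')\sim N(0,2I/n)$.

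Let $K$ be any centered ellipsoid of probability $1-\gamma$ under this distribution, and let $F\in\mathcal F(K,\Lambda)$. The response $F(g(S))+U$ then satisfies the DP inequality on a set of neighboring pairs of probability $1-\gamma$. This is Random Differential Privacy, RDP$(\varepsilon,\delta,\gamma)$ [8]. Both privacy sets $H_g$ and $H_f$ of [16] have this form.

The mechanism recommended in [16] takes $K$ to be a ball, of radius $D$ say, and $F(x)=\Lambda x/D$. Denote its confidence regions by $CR_g$. We define $\overline V$ as before, with $\mu^*$ as the parameter and with the sampling included in all probabilities and expectations.

**Theorem 3.1.** *Let $\gamma\in(0,1)$, and let $K$ and $F$ be as above.*

**(1)** *If $\Lambda^2\le2k-2$, then $\overline V(F)$ is at least the value attained by the regions $CR_g$.*

**(2)** *If $F$ is linear and injective, then for every $\Lambda$ and every level, the standard confidence ellipsoid based on $F$ has volume at least that of $CR_g$.*

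Theorem 3.3 of [16] compares three mechanisms, and one of its comparisons requires $\gamma$ to be sufficiently small. Part (2) removes this requirement, and Part (1) admits nonlinear competitors.

*Proof.* We work with $\theta=\Sigma_n^{-1/2}\mu^*$, for which $CR_g$ is a ball of squared radius $t_\alpha(1+D^2/\Lambda^2)$. Among sets of a given $N(0,2I/n)$ probability, the centered ball has the least volume. So if $K$ is the image of the unit ball under a matrix $T$, then $|\det T|\ge D^k$.

For Part (2), write $F(x)=Mx$. Since $K\subset\{w:\|Mw\|\le\Lambda\}$, we have $\det(M^TM)^{-1/k}\ge D^2/\Lambda^2$. The estimator of $\theta$ has covariance $I+(M^TM)^{-1}$. By Minkowski's determinant inequality, its determinant is at least $(1+D^2/\Lambda^2)^k$.

Part (1) is proved in the Appendix, with the entropy power inequality in place of Minkowski's. ∎

## 4 A numerical example

The blood-test example of [16] has $k=6$, so Theorem 3.1(1) applies when $\Lambda^2\le10$. For $\delta=10^{-4}$, formula (1) shows that this covers every $\varepsilon\le16$. Throughout this range, no transformation of the six averages and no other ellipsoidal privacy set gives a smaller $\overline V$ than whitening.

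For boxes, Table 1 lists the volume ratios of Theorem 2.1.

**Table 1.** Volume relative to the linear query, as $k\to\infty$.

| $\Lambda$ | $\varepsilon$ at $\delta=10^{-4}$ | helix, $e^{-\Lambda^2/12}$ | optimum, $e^{-\kappa\Lambda^2/4}$ |
|---|---|---|---|
| 1 | 3.8 | 0.92 | 0.89 |
| 2 | 8.9 | 0.72 | 0.63 |
| 3 | 15.0 | 0.47 | 0.35 |

The corresponding relative gain in radius is of order $1/k$, and the improved regions need not be convex. For ellipsoids beyond the transition, the radius itself shrinks by a constant factor. At $\beta=8$, for instance, the limiting squared radius falls from $0.125$ to $0.025$.

## 5 Appendix

We use three known results. Below, $U$ and $U'$ are independent standard normal vectors, independent of all other variables.

**Fact 1** ([7]; [14], Sections III–IV). *Let $T$ be a random vector with all moments finite, and let $Y_\lambda=\mathrm{Diag}(\lambda)^{1/2}T+U$. The mutual information $I(T;Y_\lambda)$ is concave and continuously differentiable in the nonnegative vector $\lambda$, with partial derivatives $\frac12E\,\mathrm{Var}(T_i|Y_\lambda)$.*

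**Fact 2** (reverse hypercontractivity [3]). *For a Borel set $\mathcal A$ and $0<\eta<1$,*
$$E\log P\big(\sqrt{1-\eta}\,U+\sqrt\eta\,U'\in\mathcal A\ \big|\ U\big)\ge\eta^{-1}\log P(U\in\mathcal A).$$

**Fact 3** ([4]). *For a random vector $X$ in $\mathbb R^k$ with a density, $\mathcal N(X)\le E\|X\|^2$. If $Z$ is normal and independent of $X$, then $\mathcal N(X+Z)\ge\mathcal N(X)+\mathcal N(Z)$.*

When $Z$ is independent of $(X,Y)$, the last inequality also holds given $Y$. To see this, apply it for each value of $Y$ and use the convexity of $s\mapsto\log(e^s+\text{const})$.

***Proof* of Lemma 2.2 Part (1).** Subdividing a segment gives
$$\|F(x+w)-F(x)\|\le\Lambda(1+\|w\|_K), \tag{4}$$
where $\|\cdot\|_K$ is the norm with unit ball $K$. Hence $F(X)$ has all moments, and $h(X|Y)$ is finite.

For large $\tau$ put $b=2/a-\tau^{-2}>0$ and $Y_0=\sqrt b\,X+U'$. Given $Y_0$, the vector $X$ is normal with covariance $(a/2)I$. Let $X'$ be a conditionally independent copy of $X$ given $Y_0$. By Fact 1, the function
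$$\mathcal I(\lambda)=I\big(X;\ \sqrt\lambda\,F(X)+U,\ \sqrt{(1-\lambda)b}\,X+U'\big)$$
is concave on $[0,1]$, and $\mathcal I'(0)=\frac14E\|F(X)-F(X')\|^2-\frac{kab}4$. The inequality $\mathcal I(1)\le\mathcal I(0)+\mathcal I'(0)$ is equivalent to
$$h(X|Y)\ge\frac k2\log(\pi ea)+\frac{kab}4-\frac14E\|F(X)-F(X')\|^2 .$$
Since $ab\to2$, it remains to show that
$$\limsup_{\tau\to\infty}E\|F(X)-F(X')\|^2\le c\Lambda^2. \tag{5}$$

We do this by averaging over translations, in the spirit of [1]. The vectors $W=X-X'\sim N(0,aI)$ and $M=(X+X')/2\sim N(0,s^2I)$ are independent, and $s^2=\tau^2-a/4\to\infty$. Let $p$ be the density of $M$, and put
$$Q(w)=\|F(M+w/2)-F(M-w/2)\|^2 .$$
For $\zeta\sim N(0,(2/s)I_m)$, the function $u_\zeta(x)=\sqrt{p(x)}\,e^{i\zeta^TF(x)}$ has unit norm in $L^2(\mathbb R^k)$. Since $\sqrt{p(x+w/2)p(x-w/2)}=p(x)e^{-\|w\|^2/(8s^2)}$, we obtain
$$\Gamma(w):=\frac12E_\zeta\|u_\zeta(\cdot+w)-u_\zeta\|_{L^2}^2=1-E\exp\Big(-\frac{\|w\|^2}{8s^2}-\frac{Q(w)}s\Big).$$
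By Plancherel's theorem, $\Gamma(w)=\int(1-\cos\omega^Tw)\,\nu(d\omega)$ for a probability measure $\nu$. Integrating (2) against $\nu$ gives
$$E\,\Gamma(W)\le\int\Gamma\,d\rho .$$
On $K$ we have $s\Gamma\le\Lambda^2+O(1/s)$. On the other hand, $sE\,\Gamma(W)\ge EQ(W)-E[Q(W)^2]/(2s)$, and $E[Q(W)^2]$ is bounded in $s$ by (4). This proves (5). ∎

***Proof* of Lemma 2.2 Part (2).** For any estimator, Fact 3 gives
$$\mathcal N(X|Y)\le\mathcal N(X-\hat x(Y))\le E\|X-\hat x(Y)\|^2 .$$
Together with Part (1), this proves the bound on the MSE.

For the bound on $R$, regard the posterior density $p(x|y)$ as a probability density with respect to the product of Lebesgue measure and the law of $Y$. Let $p^*$ be the radially nonincreasing density on $\mathbb R^k$ whose superlevel sets have the same measures, and let $X^*\sim p^*$. Then $h(X^*)=h(X|Y)$.

The set $\{(x,y):x\in C(y)\}$ has product measure $E\,\mathrm{Vol}\,C(Y)$. If this is at most $v_kr^k$, then $P(X\in C(Y))\le P(\|X^*\|\le r)$. It follows that $r_F(\alpha)$ is at least the $1-\alpha$ quantile of $\|X^*\|$. Therefore
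$$R(F)\ge E\|X^*\|^2\ge\mathcal N(X^*)=\mathcal N(X|Y), \tag{6}$$
and Part (1) completes the proof. ∎

The argument for (6) applies to any statistical model and any prior with finite posterior entropy. For $F(x)=\sqrt b\,x$ we have $X^*\sim N(0,I/(b+\tau^{-2}))$. Letting $\tau\to\infty$ confirms that $r_F(\alpha)^2=t_\alpha/b$, as stated in Section 2.

***Proof* of Lemma 2.2 Part (3).** We use the smoothing method of [12]. Let $Y'=F(X)/\sqrt{1-\eta}+U$. Then $Y=\sqrt{1-\eta}\,Y'+\sqrt\eta\,U'$ is distributed as the response to $F$. For a region $C$ of level $1-\alpha$, put
$$q(x,y')=P\big(x\in C(\sqrt{1-\eta}\,y'+\sqrt\eta\,U')\big).$$
Fact 2, applied given $X$, yields $E\log q(X,Y')\ge\eta^{-1}\log(1-\alpha)$. By Jensen's inequality,
$$E\log q(X,Y')+h(X|Y')=E\log\frac{q(X,Y')}{p(X|Y')}\le\log E\int q(x,Y')\,dx=\log E\,\mathrm{Vol}\,C(Y).$$
Now apply Part (1) to $F/\sqrt{1-\eta}$, and use $v_k^{2/k}\le2\pi e/k$. ∎

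***Proof* of Lemma 2.3.** Write the response as $(Y_1,Y_2)$ and the noise as $(U_1,U_2)$. Part (1) follows by ignoring $Y_2$. For Part (2), take
$$C=\big\{x':\ \|Y_1-\sqrt b\,x'\|^2\le t-2A^2+2Y_2^TG(x')\big\}.$$
This region contains $x$ exactly when $\|U_1\|^2\le t+2U_2^TG(x)$, which has probability $E\,\Psi_k(t+2AN)$. The substitution $x'=(Y_1+z)/\sqrt b$ gives
$$E_x\mathrm{Vol}\,C=b^{-k/2}\int P\Big(\|z\|^2\le t-2A^2+2G(x)^TG(x')+2U_2^TG(x')\Big)dz .$$
For fixed $z$, the point $x'$ depends only on $U_1$. Hence $U_2^TG(x')$ is $N(0,A^2)$ and independent of $U_1$. The term $G(x)^TG(x')$ never exceeds $A^2$, and it exceeds $\eta$ with probability at most $\eta$. Splitting on this event and integrating over $z$ gives the bound. ∎

***Proof* of Theorem 2.1 Parts (2) and (3).** Both bounds come from a variable $Z$ that is uniform on
$$J=[\tfrac12-y_0,\tfrac12]\cup[\tfrac12+y_0,1].$$
Up to endpoints, $J$ and $1-J$ partition $[0,1]$. Let $\phi_Z(\omega)=E\cos\omega Z$. Direct integration gives, for integers $j\neq0$,
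$$EZ^2=1-\kappa,\qquad \phi_Z(\pi j)=\frac2{\pi j}\sin\frac{\pi j}2\,(1-2\cos\pi jy_0).$$
The definition of $y_0$ gives $\phi_Z(\pi)=-1/2$ and $y_0<1/6$. The latter implies $|\phi_Z(3\pi)|\le2/(3\pi)$. For $j\ge5$ we have $|\phi_Z(\pi j)|\le6/(5\pi)$. Thus
$$\phi_Z(\pi j)=0\ \text{ for even }j\ne0,\qquad|\phi_Z(\pi j)|\le\tfrac12\ \text{ for odd }j. \tag{7}$$

*The lower bound.* Fix $\eta>0$ and set
$$a=2k/\Lambda^2,\qquad c=a+(1+\eta)\kappa,\qquad p=(1+\eta)/c .$$
Consider a symmetric variable whose absolute value is $1$ with probability $1-p$ and is distributed as $Z$ with probability $p$. Its variance is $\sigma^2=1-p\kappa=a/c$, and its characteristic function is
$$\phi(\omega)=(1-p)\cos\omega+p\,\phi_Z(\omega).$$
Let $\rho$ be $c$ times the law of $k$ independent copies of this variable. We claim that (2) holds for all large $a$. The error terms below are uniform in $k$ and $\omega$ as $a\to\infty$.

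The left side of (2) is $c\,(1-\prod_i\phi(\omega_i))$, so we may assume that
$$\prod_i\phi(\omega_i)>1-1/c=1-p/(1+\eta). \tag{8}$$
Then $|\cos\omega_i|\ge1-1/c-p$ for each $i$. Hence $\omega_i=\pi n_i+o(1)$ for integers $n_i$, and $\phi(\omega_i)$ has the sign $(-1)^{n_i}$. Since $\phi_Z$ is 1-Lipschitz,
$$|\phi(\omega_i)|\le1-p+p\,|\phi_Z(\pi n_i)|+o(p).$$
If some $n_i$ is even and nonzero, then by (7) the product is at most $1-p+o(p)$, contradicting (8). If some $n_i$ is odd, then at least two are, because the product is positive. The product is then at most $(1-p/2+o(p))^2$, again contradicting (8).

So all $n_i=0$, and for large $a$ we have $|\omega_i|\le1$ and $\frac12\le\sigma^2\le1$. In this range,
$$0<\phi(\omega_i)\le1-\frac{\sigma^2\omega_i^2}2+\frac{\sigma^2\omega_i^4}{24}\le e^{-\sigma^2\omega_i^2/2}.$$
Thus $\prod_i\phi(\omega_i)\le e^{-a\|\omega\|^2/(2c)}$, and (3) proves the claim.

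Since $R(L)=k^2/\Lambda^2=ka/2$, Lemma 2.2(2) gives
$$\overline V(F)/\overline V(L)\ge e^{-(1+\eta)\kappa\Lambda^2/4}$$
for all $F\in\mathcal F(K,\Lambda)$ once $k$ is large. As $\eta$ is arbitrary, this is the lower bound in Part (3).

*The construction.* Let $\lambda=y_0/\sin\pi y_0$. The function $y/\sin\pi y$ increases on $(0,\frac12]$, so $\lambda<1/3$. On $[0,1]$ define
$$u(t)=1-t^2-\lambda(1+\cos\pi t),\qquad\tilde u(t)=\min\{u(t),u(1-t)\}.$$
Then $\tilde u(0)=\tilde u(1)=0$. For $t=\frac12-y$ we have $u(t)-u(1-t)=2(y-\lambda\sin\pi y)$, so $\tilde u=u$ exactly on $J$. On $J$,
$$u''(t)=-2+\lambda\pi^2\cos\pi t\le-2+\pi^2y_0<0 .$$
Near each point, $\tilde u$ is therefore the minimum of one or two concave functions. Hence $\tilde u$ is concave on $[0,1]$.

As in Pólya's criterion, two integrations by parts give
$$\int_0^1\tilde u(t)\cos2\pi jt\,dt=\frac1{(2\pi j)^2}\int_{(0,1)}(1-\cos2\pi jt)\,\tilde u''(dt)\le0\qquad(j\ge1).$$
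The periodic extension of $\tilde u$ is even and Lipschitz, and it vanishes at zero. Its Fourier series can thus be written as $\tilde u(t)=\sum_{j\ge1}c_j(1-\cos2\pi jt)$ with $c_j\ge0$. Moreover,
$$\sum_jc_j=\int_0^1\tilde u=E\,u(Z)=\kappa-\lambda/2 .$$

Fix $n$ and put $\kappa_n=\sum_{j\le n}c_j+\lambda/2$, so that $\kappa_n\uparrow\kappa$. For $k\ge3$, with indices taken cyclically, let
$$\Pi(w)=\sum_{i=1}^k\Big[\sum_{j\le n}c_j(1-\cos2\pi jw_i)+\frac\lambda2(1-\cos\pi w_i\cos\pi w_{i+1})\Big].$$
For $y,z\ge-1$ we have $1-yz\le(1+y)+(1+z)$. Hence, for $w\in K$,
$$\Pi(w)\le\sum_i\big[\tilde u(|w_i|)+\lambda(1+\cos\pi w_i)\big]\le k-\|w\|^2. \tag{9}$$

Expanding the products of cosines, we can write $\Pi(w)=\sum_\omega d_\omega(1-\cos\omega^Tw)$. This is a finite sum with $d_\omega\ge0$, $\sum d_\omega=k\kappa_n$ and $\|\omega\|^2\ge2\pi^2$. With $b=\Lambda^2/k$, define
$$G(x)=\Big(\sqrt{bd_\omega/2}\,\cos\omega^Tx,\ \sqrt{bd_\omega/2}\,\sin\omega^Tx\Big)_\omega,\qquad F(x)=(\sqrt b\,x,\,G(x)).$$
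Then $\|F(x+w)-F(x)\|^2=b(\|w\|^2+\Pi(w))$, so $F\in\mathcal F(K,\Lambda)$ by (9). Also $\|G(x)\|^2=A^2:=\kappa_n\Lambda^2/2$ for all $x$.

*The volume.* The variable $G(x)^TG(z+U/\sqrt b)$ has mean at most $A^2e^{-\pi^2/b}$. It is a sum of $k$ terms, each bounded by $A^2/k$ and independent of all but two of the others, so its variance is at most $3A^4/k$. For any fixed $\eta>0$, the first hypothesis of Lemma 2.3(2) therefore holds for large $k$.

Take $t=t_\alpha+\eta$. By the local limit theorem, $\sqrt k\,[\Psi_k(t_\alpha+s)-(1-\alpha)]$ converges to a positive multiple of $s$, and it is bounded in absolute value by a constant times $|s|$. By dominated convergence, $E\,\Psi_k(t+2AN)>1-\alpha$ for large $k$. Using $(1+s)_+\le e^s$ and $t_\alpha/k\to1$ in Lemma 2.3(2), we get
$$\limsup_{k\to\infty}\frac{V_F(\alpha)}{V_L(\alpha)}\le Ee^{3\eta/2-A^2+AN}+\eta\,Ee^{\eta/2+AN}.$$
As $\eta\to0$, the right side tends to $e^{-A^2/2}=e^{-\kappa_n\Lambda^2/4}$. The same argument applies to the helix, for which $A^2=\Lambda^2/6$. Letting $n\to\infty$ proves Part (2).

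Finally,
$$k\Big(1-\frac{R(F)}{R(L)}\Big)=\int_0^1t_\alpha\Big(1-\Big(\frac{V_F(\alpha)}{V_L(\alpha)}\Big)^{2/k}\Big)d\alpha .$$
The integrand is nonnegative by Lemma 2.3(1), and its lower limit is at least $A^2$. By Fatou's lemma, $\limsup_k\overline V(F)/\overline V(L)\le e^{-A^2/2}$. Letting $n\to\infty$ completes Part (3). ∎

***Proof* of Theorem 2.4 Part (2).** For small $A>0$ let $b=\Lambda^2-2A^2$. Let $G_m(x)$ be $A$ times the coordinate vector of $\mathbb R^m$ with index $\lfloor mx_1\rfloor\bmod m$. Then $F_m=(\sqrt b\,x,G_m)$ belongs to $\mathcal F(K,\Lambda)$. A normal variable taken modulo one has a bounded density, so the first hypothesis of Lemma 2.3(2) holds with $\eta=O(1/m)$.

Let $t$ solve $E\,\Psi_k(t+2AN)=1-\alpha$. By Lemma 2.3,
$$\limsup_{m\to\infty}\ b\,r_{F_m}(\alpha)^2\le s_A(\alpha):=\min\Big\{t_\alpha,\ \big[E(t-2A^2+2AN)_+^{k/2}\big]^{2/k}\Big\}.$$
Since $\Psi_k''(t)/\Psi_k'(t)=\frac{k-2}{2t}-\frac12$, Taylor expansion as $A\to0$ gives
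$$t=t_\alpha+A^2-\frac{(k-2)A^2}{t_\alpha}+o(A^2).$$
Also, locally uniformly in $s>0$,
$$\big[E(s+2AN)_+^{k/2}\big]^{2/k}=s+\frac{(k-2)A^2}{s}+o(A^2).$$
Hence $s_A(\alpha)=t_\alpha-A^2+o(A^2)$ for each $\alpha$. In particular, $L$ is improved at level $1-\alpha$ when $\Lambda^2>2t_\alpha$.

Apply Fatou's lemma first to $t_\alpha-b\,r_{F_m}^2\ge0$ as $m\to\infty$, and then to $(t_\alpha-s_A)/A^2\ge0$ as $A\to0$. This gives
$$\limsup_{m\to\infty}R(F_m)\le\frac{k-A^2+o(A^2)}{\Lambda^2-2A^2}.$$
If $\Lambda^2>2k$, the right side is less than $k/\Lambda^2$ for small $A$. ∎

***Proof* of the upper bound in Theorem 2.4 Part (3) for $\beta>2$.** Choose $s,T>0$ such that
$$s^2+\tfrac12<T^2<s^2e^{\beta/2-1}.$$
Such a $T$ exists whenever $s^2/(1+2s^2)>\frac12e^{1-\beta/2}$. It therefore suffices to attain the value $s^2/(1+2s^2)$.

On the flat torus of side $2T+3$, take a Poisson process of intensity $k^2/(v_ks^k)$, and fix a $1/k$-net with $e^{O(k\log k)}$ points. For each net point, each of the following events has probability at most $e^{-k^2}$:

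- the process has no point within distance $s$;
- the number of its points within distance $T+1/k$ exceeds $e$ times its mean.

For large $k$, some realization avoids all these events. Its periodic lift $\mathcal P\subset\mathbb R^k$ comes within $s+1/k$ of every point, and has at most $n_k=(T/s)^ke^{o(k)}$ points in any ball of radius $T$. Label each point of $\mathcal P$ by its image in the torus. Within a ball of radius $T$ the labels are distinct.

Let $q(x)$ be the point of $\mathcal P$ nearest to $x$, with ties broken lexicographically. Let $A^2=(\beta/2-1)k$, and let $G(x)$ be $A$ times the coordinate vector indexed by the label of $q(x)$. The adjustment $F=(\sqrt{2k}\,x,G)$ has squared sensitivity at most $2k+2A^2=\Lambda^2$.

Put $\hat x=Y_1/\sqrt{2k}$. Among the points of $\mathcal P$ within distance $T$ of $\hat x$, let $\hat q$ be the one whose coordinate in $Y_2$ is largest. Uniformly in $x$,
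$$\|\hat x-x\|^2=\tfrac12+o_P(1),\qquad(\hat x-x)^T(q(x)-x)=o_P(1).$$
So $q(x)$ is a candidate with probability tending to one. Its coordinate in $Y_2$ is $A+O_P(1)$. The candidates depend only on $Y_1$, so the largest coordinate among the others is at most $\sqrt{2\log n_k}+O_P(1)$. Since $2\log(T/s)<\beta/2-1$, we have $\hat q=q(x)$ with probability tending to one, uniformly in $x$.

The estimator $\tilde x=(\hat q+2s^2\hat x)/(1+2s^2)$ consequently satisfies
$$\|\tilde x-x\|^2\le\frac{s^2+2s^4}{(1+2s^2)^2}+o_P(1)=\frac{s^2}{1+2s^2}+o_P(1).$$
Balls centered at $\tilde x$ give the bound for $r_F(\alpha)^2$. The bounds for $R(F)$ and $\mathrm{MSE}(F)$ follow by uniform integrability, because $r_F(\alpha)^2\le t_\alpha/(2k)$ and $\|\tilde x-x\|\le T+\|\hat x-x\|$. ∎

***Proof* of Theorem 3.1 Part (1).** Recall that $K$ is the image of the unit ball under $T$. For large $\tau$, give $\theta$ the prior $N(0,\tau^2TT^T-I)$. Then $X=g(S)$ satisfies $T^{-1}X\sim N(0,\tau^2I)$, and $F\circ T$ is an accepted adjustment for the unit ball. Lemma 2.2(1), with the measure $\rho$ from the proof of Theorem 2.4(1), gives
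$$\liminf_{\tau\to\infty}\mathcal N(X|Y)\ge|\det T|^{2/k}\,k/\Lambda^2\ge kD^2/\Lambda^2 .$$
We can write $\theta=M_\tau X+M_\tau^{1/2}U'$, where $M_\tau=I-(\tau^2TT^T)^{-1}\to I$ and $U'$ is independent of $(X,Y)$. The conditional form of Fact 3 yields
$$\liminf_{\tau\to\infty}\mathcal N(\theta|Y)\ge k(1+D^2/\Lambda^2).$$
By (6), applied to the parameter $\theta$, we have $R(F)\ge k(1+D^2/\Lambda^2)$. This is the value attained by the regions $CR_g$. ∎
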